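# An $O(n\log n)$-Time Approximation Scheme for Well-Supported Equilibria of Two-Strategy Anonymous Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that finds a well-supported $\epsilon$-Nash equilibrium of an $n$-player two-strategy anonymous game, given random access to its payoffs in $[0,1]$, in time
$$O\big(n\log n\cdot\epsilon^{-1}\log^{3/2}(1/\epsilon)\big)+(1/\epsilon)^{O(\log(1/\epsilon))}.$$
Daskalakis obtained $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(1/\epsilon^2)}$ in 2008, and the best later bound is the product $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$. For fixed $\epsilon\le 1/2$ our running time is optimal among deterministic algorithms. If the players are given in $r$ classes with identical payoff functions, the time is $r\cdot\mathrm{poly}(\log n)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$, so the population may be exponentially large. Only $O(1/\epsilon^2)$ players randomize in the equilibrium we find, which is optimal once $n$ exceeds a constant times $1/\epsilon^3$. The algorithm is a binary search guided by a topological parity, which we evaluate with generating functions in characteristic two.

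## 1 Introduction

Finding a Nash equilibrium is PPAD-complete [10, 3], and this has drawn attention to approximate equilibria and to games with special structure. *Anonymous* games are one such class. A player's payoff there depends on her own strategy and on how many of the others choose each strategy, and different players may have different payoff functions. These games model large populations, so even a quadratic dependence on the number $n$ of players can be prohibitive. We therefore ask: *how fast, as a function of $n$, can an approximation scheme be?*

For two strategies, Daskalakis and Papadimitriou [11] gave the first approximation scheme, with running time $n^{O(1/\epsilon^2)}$. Daskalakis [8] improved this to $\mathrm{poly}(n)\cdot(1/\epsilon)^{O(1/\epsilon^2)}$. He showed that in some $\epsilon$-equilibrium either $O(1/\epsilon^3)$ players randomize, or all who randomize do so identically. The exponent was lowered to $O(\log^2(1/\epsilon))$ in [12], and to $O(\log(1/\epsilon))$ by Diakonikolas, Kane and Stewart [14].[^1] Schemes quasi-polynomial in $1/\epsilon$ exist for every fixed number of strategies [9, 16], and there is an FPTAS when the number of distinct payoff functions is also fixed [13]. On the other side, exponentially small error is PPAD-hard [4], even with two strategies [21]. There are also conditional obstacles to an FPTAS with three or more strategies [21, 5].

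As in [8], we compute *well-supported* equilibria, in which every strategy that is used must be nearly optimal. The weaker notion, which bounds only expected regret, allows one to add noise to every player. Goldberg and Turchetta [17] used this to reach regret $O(n^{-1/4})$ in randomized time $\tilde O(n^{3/2})$. Cheng, Diakonikolas and Stewart [6] reached regret $n^{-c}$ in polynomial time, for every $c<1$. Noise destroys well-supportedness, and the conversion between the two notions in [6] requires regret of order $\epsilon^2/n$. Goldberg and Turchetta asked whether a well-supported equilibrium can be found after reading only $o(n^2)$ of the $2n^2$ payoffs.

We give a deterministic algorithm for well-supported equilibria of two-strategy games with the following guarantees, for all $\epsilon\le1/2$ and with random access to the payoffs.

(a) It runs in time $O(n\log n\cdot\epsilon^{-1}\log^{3/2}(1/\epsilon))+(1/\epsilon)^{O(\log(1/\epsilon))}$. The factor $\mathrm{poly}(n)$ becomes $n\log n$, and it no longer multiplies the quasi-polynomial term. No deterministic algorithm has a smaller dependence on $n$.

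(b) If the players are given in $r$ classes with identical payoff functions, it runs in time $r\cdot\mathrm{poly}(\log n)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$. It is thus an efficient approximation scheme even when $n$ is written in binary.

(c) In its output only $O(1/\epsilon^2)$ players randomize. This removes the second alternative from the structure theorem of [8] and lowers the count in the first. The count is optimal when $n$ exceeds a constant times $1/\epsilon^3$.

The exponent $O(\log(1/\epsilon))$ in (a) equals that of [14]; we do not improve it.

**Overview of Techniques:** We search for the *location* of an equilibrium, meaning the expected number of players who choose strategy 2. Each step should inspect payoffs near one location and then decide whether to go left or right. The difficulty is that incentives depend on the whole distribution of the count, and different distributions with the same mean may push in opposite directions.

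We summarize a profile by $O(\log(1/\epsilon))$ cumulants. Summaries by moments go back to [12], and our Fourier analysis of them follows [14, 15, 16]. We then form a Sperner-type problem with one coordinate per cumulant and one per player, and let the parity of a cross-section choose the direction. Bisection by such a parity is the fixed-point method of [19, 2], and bisection on the count was used for Lipschitz anonymous games in [17].

Our cross-sections have dimension greater than $n$, so their cells cannot be enumerated. Most of the paper is about computing the parity anyway. We write it as a cup product, which turns it into a product of one small matrix per player. We then show that the players can be reordered, and even cut apart and reassembled across scales of variance, without changing the parity unless an equilibrium is at hand. This leaves a number of distinct players that depends on $\epsilon$ alone. Their multiplicities are processed one binary digit at a time.

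[^1]: The bound of [16] for $s$ strategies saves $\log\log(1/\epsilon)$ factors in the exponent, but it rests on a cover theorem stated for $s>2$. We follow [6, 5] in taking [14] as the best bound for $s=2$.

## 2 Definitions and Notation

There are $n\ge4$ players. Player $i$ receives $u^i_s(m)\in[0,1]$ if she chooses $s\in\{1,2\}$ and $m$ of the others choose 2. Put $d_i=u^i_2-u^i_1$, extended by zero outside $\{0,\dots,n-1\}$.

A *profile* $p\in[0,1]^n$ lists the probabilities of strategy 2. Let $X_1,\dots,X_n$ be independent indicators with these means, and put
$$S=\sum_iX_i,\qquad S_{-i}=S-X_i,\qquad g_i(p)=\mathbb E\,d_i(S_{-i}).$$
The profile is an *$\epsilon$-Nash equilibrium* (the well-supported notion) if, for all $i$,
$$p_i>0\ \Rightarrow\ g_i(p)\ge-\epsilon,\qquad\qquad p_i<1\ \Rightarrow\ g_i(p)\le\epsilon .$$

The input divides the players into $r\le n$ *classes* of given sizes, and the players of a class share their payoff functions. An arbitrary game is the case $r=n$. The output states how many players of each class use each probability. Operations on $O(\log(n/\epsilon))$-bit integers take unit time, as does fetching the leading $O(\log(1/\epsilon))$ bits of a payoff.

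Write $L=\log_2(1/\epsilon)$. In designing the algorithm we may decrease $\epsilon$ by a constant factor, so we assume that $L$ is an integer larger than a suitable absolute constant. Let $V=2^{10}/\epsilon^2$. The *scale* of $v\in[0,V]$ is the least integer $j\ge0$ with $v\le8L\cdot4^j$. Let $J$ be the scale of $V$, and put $W_j=56L\cdot2^j$. Then $1\le J=O(L)$ and $\sum_{j\le J}W_j=O(\sqrt L/\epsilon)$.

Finally, define polynomials $b_k$ with rational coefficients by
$$\log(1-p+pe^w)=\sum_{k\ge1}b_k(p)w^k,$$
so that $b_1=p$ and $b_2=p(1-p)/2$. The following standard estimates are proved in the appendix.

**Lemma 2.1** *Let $p\in[0,1]$, and let $Z$ be an integer plus a sum of independent indicators, with variance $\sigma^2$.*

1. *For $k\ge2$, we have $|b_k(p)|\le p(1-p)$ and $|b_k'(p)|\le9$.*
2. *For $|\theta|\le\pi$, we have $|\mathbb Ee^{\mathrm i\theta Z}|\le\exp(-2\sigma^2\theta^2/\pi^2)$.*
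3. *For $d:\mathbb Z\to[-1,1]$, we have $|\mathbb E\,d(Z+1)-\mathbb E\,d(Z)|\le3/\sqrt{1+\sigma^2}$.*

## 3 Statement of Results

### 3.1 A Probabilistic Lemma

At a given location and scale, a payoff function can be replaced by $O(L)$ numbers, and so can the distribution against which it is played. The proof is in the appendix.

**Theorem 3.1** *There are an integer $3\le D=O(L)$, a rational $\eta=\epsilon^{O(1)}\le1/4$, and functions $\kappa_{j,k}:\{-W_j,\dots,W_j\}\to[-\pi^D,\pi^D]$, for $0\le j\le J$ and $0\le k\le D$, with the property below. The functions can be computed to $O(L)$ bits in time $\mathrm{poly}(1/\epsilon)$.*

*Let $d:\mathbb Z\to[-1,1]$, let $c\in\mathbb Z$, and let $v\in[0,V]$ have scale $j$. Let $Z$ be an integer plus a sum of independent indicators, with $|\mathbb EZ-c|\le3$ and $|\mathrm{Var}\,Z-v|\le1$. Suppose that*

1. *for $1\le k\le D$, the number $\beta_k$ is within $\eta$ of the coefficient of $w^k$ in $\log\mathbb Ee^{w(Z-c)}$;*
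2. *for $0\le k\le D$, the number $\tau_k$ is within $\eta$ of $A_k:=\sum_{|x|\le W_j}\kappa_{j,k}(x)\,d(c+x)$.*

*Then $\mathbb E\,d(Z)$ is within $\epsilon/6$ of*
$$\sum_{k=0}^D\tau_k\,2^{-jk}\,[w^k]\exp\big(\beta_1w+\dots+\beta_Dw^D\big).\tag{1}$$

### 3.2 The Approximation Scheme

Our main result is proved in Sections 4–6.

**Theorem 3.2** *There is a deterministic algorithm which, given $\epsilon\in(0,1/2]$ and a two-strategy anonymous game with $n$ players in $r$ classes, computes an $\epsilon$-Nash equilibrium in which $O(1/\epsilon^2)$ players randomize. Its running time is*
$$O\big(r\,\epsilon^{-1}L^{3/2}\log n\big)+\mathcal T,\qquad\text{where}\quad\mathcal T=(1/\epsilon)^{O(L+\min\{\log\log n,\ L^2\})}\cdot\log^{O(1)}n .$$

Claim (b) of the introduction follows by bounding the minimum by $L^2$. Claim (a) is the next statement.

**Corollary 3.3** *For $\epsilon\in(0,1/2]$, an $\epsilon$-Nash equilibrium of any $n$-player two-strategy anonymous game can be computed deterministically in time*
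$$O\big(n\log n\cdot\epsilon^{-1}\log^{3/2}(1/\epsilon)\big)+(1/\epsilon)^{O(\log(1/\epsilon))}.$$

*Proof:* Take $r=n$. Two uses of $xy\le x^2+y^2$ give
$$\mathcal T\le2^{O(L^2)}\cdot2^{O((\log\log n)^2)}\le2^{O(L^2)}+O(n).\qquad∎$$

### 3.3 Optimality

Goldberg and Turchetta [17] proved a lower bound of $\Omega(n\log n)$ payoffs for randomized algorithms whose queries return a payoff for every player at once. The first statement below is a deterministic counterpart for algorithms that read single payoffs. Both statements are proved in the appendix.

**Proposition 3.4** *A deterministic algorithm that finds a $\frac12$-Nash equilibrium of every $n$-player two-strategy anonymous game reads $\Omega(n\log n)$ payoffs in the worst case.*

**Proposition 3.5** *There is a constant $C$ such that, for all $\epsilon\le1/100$ and $n\ge C/\epsilon^3$, some $n$-player two-strategy anonymous game has at least $1/(36\epsilon^2)$ randomizing players in every $\epsilon$-Nash equilibrium.*

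## 4 Overview of the Proof of Theorem 3.2

The algorithm has two stages. We first describe the objects they share.

**The grid.** Put $K=2^{14}/\epsilon^2$. Choose an integer $H\ge K$ of size $\epsilon^{-O(1)}$ such that, with $\Delta=12DH$,
$$(\Delta+11H+K)/H^2\le\eta/2.\tag{2}$$
A vector $\mathbf a\in\{0,\dots,H\}^n$ stands for the profile $\mathbf a/H$. Let $\phi_1(p)=p$, $\phi_2(p)=p(1-p)$, and $\phi_k=b_k+\phi_2$ for $3\le k\le D$. Define
$$\psi_k(a)=\lfloor H^2\phi_k(a/H)\rfloor,\qquad\Psi(\mathbf a)=\sum_i\psi(a_i)\in\mathbb Z^D.$$
No rounding occurs if $k\le2$ or $a\in\{0,H\}$. By Lemma 2.1(1),
$$0\le\psi_k\le2\psi_2\quad(k\ge2),\qquad\qquad|\psi_k(a+1)-\psi_k(a)|\le11H\quad(k\ge1).\tag{3}$$

**Guesses.** Let $B_1=(n+1)H^2$, $B_2=VH^2$, and $B_k=3B_2$ for $k\ge3$. A *guess* is a point $y\in Y=\prod_{k=1}^D\{0,\dots,B_k\}$. We write
$$c(y)=\lfloor y_1/H^2\rfloor,\qquad v(y)=y_2/H^2,\qquad\vartheta(y)=\frac{\epsilon}{100}\sqrt{1+v(y)},$$
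and $j(y)$ for the scale of $v(y)$. Note that $10/H\le\vartheta(y)\le1/3$. A profile $\mathbf a$ *fits* $y$ if at most $K$ players randomize and $\|\Psi(\mathbf a)-y\|_\infty\le\Delta$.

**Sketches.** Fix a deterministic procedure that approximates the numbers $A_0,\dots,A_D$ of Theorem 3.1 to within $\eta$ by multiples of $\eta$. Arithmetic with $O(L)$ bits suffices. Its output for $d=d_i$, center $c$ and scale $j$ is the *sketch* $\tau^i(c,j)$. There are $2^{O(L^2)}$ possible sketches.

A *probe at $c$* computes the sketches of all classes at center $c$ and all scales. For each $j<J$, it also counts the players having each value of the pair $(\tau^i(c,j),\tau^i(c,j+1))$. We call these numbers the *pair counts*. The sketches take time $O(rD\sum_jW_j)$, and the counting takes time $O(rL^3)$ with binary tries. A probe therefore costs $O(r\epsilon^{-1}L^{3/2})$.

**Estimates.** To estimate $g_i$ from a guess, we subtract the player's own contribution. When it is safe to do so, we treat that contribution as if it were pure. For $y\in Y$ and $0\le a\le H$, take the first case that applies:
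$$\bar a=\begin{cases}0&\text{if }y_2\ge B_2-1\text{ or }a/H\le\vartheta(y),\\ H&\text{if }a/H\ge1-\vartheta(y),\\ a&\text{otherwise.}\end{cases}\tag{4}$$
Put $x=(y-\psi(\bar a))/H^2$ and
$$\beta_1=x_1-c(y),\qquad\beta_2=x_2/2,\qquad\beta_k=x_k-x_2\quad(k\ge3).$$
Let $G_i(y,a)$ be the rational number (1) for these $\beta_k$, with $j=j(y)$ and $\tau=\tau^i(c(y),j(y))$. It depends on $i$ only through this sketch, and on $a$ only through $\bar a$.

**Lemma 4.1** *If $\mathbf a$ fits $y$, and $a\in\{0,\dots,H\}$ satisfies $|a-a_i|\le1$, then $|G_i(y,a)-g_i(\mathbf a/H)|\le\epsilon/3$.*

*Proof:* Let $p=\mathbf a/H$ and $v=v(y)$. In the three cases of (4), let $Z$ be $S$, $S-1$ and $S_{-i}$, respectively. By (2) and (3), $x_k$ is within $\eta/2$ of the sum of $\phi_k$ over the indicators in $Z$ (less 1, when $k=1$ in the second case). So the $\beta_k$ satisfy condition 1 of Theorem 3.1. Also $|\mathbb EZ-c(y)|\le3$, and both $\mathrm{Var}\,S$ and $\mathrm{Var}\,S_{-i}$ are within $1/2$ of $v$. Hence $G_i(y,a)$ is within $\epsilon/6$ of $\mathbb E\,d_i(Z)$. This settles the third case.

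By Lemma 2.1(3), $|\mathbb E\,d_i(Z)-g_i(p)|\le5q/\sqrt{1+v}$, where $q=p_i$ in the first case and $q=1-p_i$ in the second. If $y_2\ge B_2-1$, this is at most $5/\sqrt V<\epsilon/6$. Otherwise $q\le2\vartheta(y)$, and it is at most $\epsilon/10$. ∎

Call $c\in\{0,\dots,n\}$ *good* if some $(\epsilon/3)$-Nash equilibrium on the grid fits a guess $y$ with $cH^2\le y_1\le(c+1)H^2$.

**Stage 1:** We find a good integer by binary search. See Section 5.

**Lemma 4.2** *A good integer exists, and one can be found with $O(\log n)$ probes and additional time $\mathcal T$.*

**Stage 2:** We recover an equilibrium at that location by dynamic programming. See Section 6.

**Lemma 4.3** *Given a good integer, an $\epsilon$-Nash equilibrium with at most $K$ randomizing players can be found with two probes and additional time $\mathcal T+O(rL^2)$.*

Theorem 3.2 follows from these two lemmas and the cost of a probe.

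## 5 Details of Stage 1

### 5.1 Labels and Crossings

Consider the integer box $Y\times\{-1,0,\dots,H+1\}^n$. The extra values $-1$ and $H+1$ stand for the probabilities 0 and 1, and we set $\psi(-1)=\psi(0)$ and $\psi(H+1)=\psi(H)$. Each point $(y,\mathbf a)$ receives $n+D$ labels in $\mathbb F_2$:

- $s_i=1$ if $a_i=-1$, and $s_i=0$ if $a_i=H+1$. Otherwise $s_i=1$ exactly when $G_i(y,a_i)>0$.
- $t_k=1$ exactly when $\Psi_k(\mathbf a)<y_k$ or $y_k=B_k$.

Thus $s_i$ is identically 0 on one of the two facets normal to $a_i$, and identically 1 on the other. The same holds for $t_k$ and $y_k$. We call this the *boundary condition*.

A *staircase* is a sequence of points in which each step raises one coordinate by 1, and no coordinate is raised twice. A step *flips* a label if the label differs at its two ends. A staircase is a *crossing* if

- its last $D$ steps flip $t_2,\dots,t_D,t_1$, respectively, and
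- each player $i$ can be assigned a step that flips $s_i$, with no step assigned to more than two players.

**Lemma 5.1** *If there is a crossing within $cH^2\le y_1\le(c+1)H^2$, then $c$ is good.*

*Proof:* Let $(y,\mathbf a)$ be the point that precedes the last $D$ steps, and let $p$ be its profile. A step that flips $s_i$ raises either $a_i$ or a coordinate of $y$. At most $2D$ players are assigned steps of the second kind.

Suppose that $0<p_i<1$ and that the step of player $i$ raises her coordinate from $a$ to $a+1$, at a guess $y'$. Both values lie in $\{0,\dots,H\}$, and (4) must treat them differently. Hence
$$y_2'<B_2-1,\qquad\qquad\min\{p_i,1-p_i\}\ge\vartheta(y')-1/H\ge\vartheta(y)/2.\tag{5}$$

*The guess is accurate.* By (3), $\Psi_k-y_k$ varies by at most $11DH$ along the last $D$ steps. Since $t_k$ takes the value 0 there, $\Psi_k(\mathbf a)\ge y_k-11DH$. Since it takes the value 1, $\Psi_k(\mathbf a)\le y_k+11DH$, unless the staircase meets the facet $y_k=B_k$. We examine this exception.

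- For $k=1$ it is harmless, because $\Psi_1<B_1$ everywhere.
- For $k=2$ it would put the whole staircase in $y_2\ge B_2-1$. By (5), at most $2D$ players would randomize. Then $\Psi_2(\mathbf a)\le DH^2/2<B_2-1-\Delta$, contradicting the lower bound.
- For $k\ge3$ it would give $\Psi_k(\mathbf a)\ge3B_2-1-\Delta>2(B_2+\Delta)\ge2\Psi_2(\mathbf a)$, contradicting (3).

Thus $\|\Psi(\mathbf a)-y\|_\infty\le11DH$.

*Few players randomize.* We now have $\sum_ip_i(1-p_i)\le v(y)+1$, and a player satisfying (5) contributes at least $\vartheta(y)/4$ to this sum. The number of randomizing players is therefore at most
$$2D+400\sqrt{1+V}/\epsilon\le K .$$
So $p$ fits every guess on the staircase.

*The profile is an equilibrium.* Suppose that the coordinate of player $i$ lies in $\{0,\dots,H\}$ at both ends of her step. By Lemma 4.1, $g_i(p)$ is within $\epsilon/3$ of both a positive and a nonpositive number, so $|g_i(p)|\le\epsilon/3$. Otherwise her step goes from $-1$ to $0$, or from $H$ to $H+1$. In the former case $p_i=0$, and Lemma 4.1 gives $g_i(p)\le\epsilon/3$. In the latter case $p_i=1$ and $g_i(p)\ge-\epsilon/3$. ∎

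### 5.2 The Parity of a Cut

We use Kuhn's triangulation of a box [20]. Its simplices are the coordinatewise increasing chains $x_0<\dots<x_k$ of integer points in a unit cube. Its top-dimensional simplices are the staircases that raise every coordinate of the box.

A *$k$-cochain* is an $\mathbb F_2$-valued function on $k$-simplices. The coboundary $\delta\omega$ sums $\omega$ over the facets of a simplex, and the cup product is
$$(\omega\cup\omega')(x_0,\dots,x_{k+l})=\omega(x_0,\dots,x_k)\,\omega'(x_k,\dots,x_{k+l}).$$
Write $\int_Q\omega$ for the sum of $\omega$ over the top-dimensional simplices of a box $Q$. We need the standard facts [18] that $\cup$ is associative and that
$$\delta\delta=0,\qquad\delta(\omega\cup\omega')=\delta\omega\cup\omega'+\omega\cup\delta\omega',\qquad\int_Q\delta\omega=\sum_{F\text{ facet of }Q}\int_F\omega.\tag{6}$$
A label is a 0-cochain, and its coboundary marks the edges that flip it.

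For $c\in\{0,\dots,n+1\}$, the *cut* $C_c$ is the box $\{y_1=cH^2\}$, of dimension $n+D-1$. Its *parity* is
$$I_c=\int_{C_c}\alpha\cup t_1,\qquad\text{where}\quad\alpha=\delta s_1\cup\dots\cup\delta s_n\cup\delta t_2\cup\dots\cup\delta t_D.\tag{7}$$

**Lemma 5.2** *We have $I_0=0$ and $I_{n+1}=1$. If $I_c\ne I_{c+1}$, then $c$ is good.*

*Proof:* On $C_0$ we have $t_1=0$, so $I_0=0$.

On $C_{n+1}$ we have $t_1=1$. So $I_{n+1}$ has the form $\int\delta f_1\cup\dots\cup\delta f_N$, where the labels $f_1,\dots,f_N$ satisfy the boundary condition on an $N$-dimensional box. The integrand is the coboundary of $\delta f_1\cup\dots\cup\delta f_{N-1}\cup f_N$, which vanishes on every facet except the one normal to the last coordinate where $f_N=1$. By (6) and induction on $N$, the integral is 1.

Now apply (6) to $\alpha\cup t_1$ on the box $Q$ between $C_c$ and $C_{c+1}$. By the boundary condition, $\alpha$ vanishes on the other facets of $Q$. Hence $I_c+I_{c+1}=\int_Q\alpha\cup\delta t_1$. A staircase contributing 1 to this integral is a crossing, and Lemma 5.1 applies. ∎

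### 5.3 Rearranging the Players

Fix a cut $C_c$. A *record* is a list of $J+1$ sketches, one for each scale, and a *roster* is a sequence of $n$ records. The *true* roster gives player $i$ the record $(\tau^i(c,j))_{j=0}^J$. Any roster defines labels $s_i$ on $C_c$ by the rule of Section 5.1, and so has a parity given by (7).

Call a roster *admissible* if it has the same pair counts as the true roster. Its records need not belong to any actual player.

**Lemma 5.3** *If $C_c$ contains no crossing, then every admissible roster has parity $I_c$.*

*Proof:* First, no admissible roster has a crossing in $C_c$. A staircase meets at most two scales, and they are consecutive. On these scales an admissible roster is a permutation of the true one. Permuting the coordinates $a_i$ would therefore turn its crossing into a true crossing.

Consider two moves on adjacent positions $i$ and $i+1$ of an admissible roster. Both preserve admissibility.

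1. Exchange the two records.
2. If the records agree at a scale $j$ with $1\le j<J$, exchange their parts above scale $j$.

We show that both moves preserve the parity. For move 1, let $Q=C_c$. For move 2, let $h$ be the least value of $y_2$ of scale $j$, and let $Q=C_c\cap\{y_2\ge h\}$; the labels on $y_2\le h$ do not change. In both cases, the two players exchange their labeling rules on $Q$.

Exchanging the coordinates $a_i$ and $a_{i+1}$ preserves the ordered triangulation and every $t_k$. So the move has the same effect on $\int_Q\alpha\cup t_1$ as exchanging the factors $\delta s_i$ and $\delta s_{i+1}$ in $\alpha$. Put
$$\gamma=s_i\cup\delta s_{i+1}+\delta s_{i+1}\cup s_i ,$$
an instance of Steenrod's cup-1 product [22]. This cochain equals 1 exactly on the edges that flip both labels, and
$$\delta\gamma=\delta s_i\cup\delta s_{i+1}+\delta s_{i+1}\cup\delta s_i.$$
Let $\Omega$ be $\alpha$ with $\delta s_i\cup\delta s_{i+1}$ replaced by $\gamma$. By (6), the change in parity is
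$$\int_Q\delta\Omega\cup t_1=\int_Q\Omega\cup\delta t_1+\sum_{F\text{ facet of }Q}\int_F\Omega\cup t_1 .$$

The first term on the right is zero, because a staircase contributing to it would be a crossing. By the boundary condition, $\Omega$ vanishes on every facet except, for move 2, the facet $y_2=h$. On that facet the two players have the same sketch. Exchanging $a_i$ and $a_{i+1}$ then interchanges $s_i$ and $s_{i+1}$, and so preserves $\Omega\cup t_1$. This involution fixes no top-dimensional staircase, since such a staircase raises $a_i$ and $a_{i+1}$ at different steps. The terms cancel in pairs, and the parity is unchanged.

It remains to connect an admissible roster to the true one. By move 1, we can make them agree on scales 0 and 1. Suppose they agree on scales $0,\dots,j$, where $1\le j<J$. Among the positions with a given sketch at scale $j$, the two rosters have the same multiset of sketches at scale $j+1$. Permuting the parts above scale $j$ among those positions therefore extends the agreement to scale $j+1$. Each transposition needed is a move 2, preceded and followed by moves 1. ∎

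The pair counts form an integral flow of value $n$ in a layered graph whose $j$-th layer is the set of sketches at scale $j$. This graph has $2^{O(L^2)}$ edges. Repeatedly choose a path of positive flow through all layers and subtract its smallest flow value. Each repetition empties an edge. In time $2^{O(L^2)}\log^{O(1)}n$ we obtain $R=2^{O(L^2)}$ records with multiplicities, which form an admissible roster in any order.

### 5.4 Computing the Parity

Let $\mathcal M$ be a finite commutative monoid, given by its table. Let $\mathcal R=\mathbb F_2[\mathcal M]$ be the ring of formal sums of its elements. The next lemma is proved in the appendix. It adapts the digit-by-digit extraction of coefficients of [7, 1].

**Lemma 5.4** *Let $P_1,\dots,P_m$ be upper triangular matrices indexed by $\{0,\dots,\nu\}$, with entries in $\mathcal R[z]$ of degree at most $\Gamma$. Let $N_1,\dots,N_m,x$ be nonnegative integers of at most $\lambda$ bits. The sum of the coefficients of $z^0,\dots,z^x$ in entry $(0,\nu)$ of $P_1^{N_1}\cdots P_m^{N_m}$ can be computed in time $(2m)^{O(\nu)}\,\mathrm{poly}(m,|\mathcal M|,\Gamma,\lambda)$.*

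**Lemma 5.5** *Let $1\le c\le n$. From the pair counts at $c$, the parity of some admissible roster can be computed in time $\mathcal T$.*

*Proof:* In a staircase contributing to (7), step $i\le n$ flips $s_i$. Call player $i$ *ordinary* if that step raises $a_i$, and *exceptional* if it raises a coordinate of $y$. There are $\nu\le D-1$ exceptional players, and we rank them in order of appearance. Their own coordinates are raised during the last $D-1$ steps.

The *pattern* of the staircase consists of

- its initial guess, and the number $\nu$;
- the directions of the exceptional steps, in order;
- for each of the last $D-1$ steps, the coordinate of $y$ that it raises, or the rank of the exceptional player whose coordinate it raises.

There are $2^{O(L^2)}$ patterns, and we sum over them. Fix one, and let $y^{(\ell)}$ be the guess after $\ell$ exceptional steps. A staircase with this pattern is determined by the set of exceptional players and by each player's initial coordinate $a\in\{-1,\dots,H\}$.

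The factors of (7) that involve $t_1,\dots,t_D$ depend only on the following quantities: the value of $\Psi_1$ at the last point, and, for $2\le k\le D$, the values of $\min\{\Psi_k,3B_2\}$ at the two ends of step $n+k-1$. Accordingly, let $\mathcal M=\{0,\dots,3B_2\}^{2D-2}$, under addition truncated at $3B_2$. Since all $\psi_k$ are nonnegative, truncating during a summation gives the same result as truncating at the end.

Encode a player's contribution to these quantities as a monomial $\mu z^u$. Here $\mu\in\mathcal M$ lists her contributions to the truncated sums, and $uH$ is her contribution to $\Psi_1$, so $0\le u\le H$. An ordinary player's coordinate is $a+1$ at all the points concerned; call her monomial $\xi_0(a)$. For the exceptional player of rank $\ell$ it is $a$ or $a+1$, as the pattern dictates; call her monomial $\xi_\ell(a)$.

Give player $i$ the matrix $T_i$, indexed by $\{0,\dots,\nu\}$, whose only nonzero entries are among
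$$T_i[\ell,\ell]=\sum_{a=-1}^H\big(s_i(y^{(\ell)},a)+s_i(y^{(\ell)},a+1)\big)\,\xi_0(a),$$
$$T_i[\ell-1,\ell]=\sum_{a=-1}^H\big(s_i(y^{(\ell-1)},a)+s_i(y^{(\ell)},a)\big)\,\xi_\ell(a).$$
This matrix depends only on her record. Entry $(0,\nu)$ of $T_1\cdots T_n$ expands into one monomial for each staircase of the pattern whose first $n$ steps flip $s_1,\dots,s_n$. The label $t_1$ equals 1 at the last point exactly when the exponent of $z$ is less than $cH$. So we add the coefficients of $z^0,\dots,z^{cH-1}$, obtaining an element of $\mathcal R$. The contribution of the pattern is the sum of its coefficients at those $\mu\in\mathcal M$ for which $t_2,\dots,t_D$ all flip.

Now take the $R$ records found in Section 5.3. We can order the roster in two ways.

- Group equal records together. The product then has the form of Lemma 5.4, with $m=R$ and $\Gamma=H$.
- For each $b$, list the records whose multiplicity has binary digit $b$ equal to 1, and repeat that list $2^b$ times. The product has the same form, with $m=\lfloor\log_2n\rfloor+1$ and $\Gamma=RH$.

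Use the order with the smaller $m$, the same for all patterns. Since $\nu<D=O(L)$ and $|\mathcal M|=2^{O(L^2)}$, the total time is $m^{O(L)}\,2^{O(L^2)}\log^{O(1)}n$. This is of the form $\mathcal T$. ∎

### 5.5 Concluding Stage 1

*Proof of Lemma 4.2:* Put $\tilde I_0=0$ and $\tilde I_{n+1}=1$. For $1\le c\le n$, let $\tilde I_c$ be the parity computed by Lemma 5.5 after a probe at $c$. With $O(\log n)$ evaluations, binary search finds $c$ such that $\tilde I_c=0$ and $\tilde I_{c+1}=1$.

If $C_c$ or $C_{c+1}$ contains a crossing, then $c$ is good by Lemma 5.1. Otherwise Lemmas 5.2 and 5.3 give $I_c=0$ and $I_{c+1}=1$, and $c$ is good by Lemma 5.2. ∎

## 6 Details of Stage 2

*Proof of Lemma 4.3:* Let $c$ be good. Probe at $c$ and $c+1$, and consider in turn the $2^{O(L^2)}$ guesses $y$ with $cH^2\le y_1\le(c+1)H^2$. Call $a\in\{0,\dots,H\}$ *allowed* for player $i$ if
$$a>0\ \Rightarrow\ G_i(y,a)\ge-2\epsilon/3,\qquad\qquad a<H\ \Rightarrow\ G_i(y,a)\le2\epsilon/3.$$
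We look for a profile of allowed values that fits $y$. By Lemma 4.1, any such profile is an $\epsilon$-Nash equilibrium. By the same lemma and the goodness of $c$, one exists for at least one of our guesses.

For a fixed $y$, the allowed values depend only on the player's sketch, and the probes tell us how many players have each sketch. Divide the sketches into four groups, according to which of $0$ and $H$ are allowed.

Process the sketches in turn. For each, add randomizing players one at a time, with allowed values in $\{1,\dots,H-1\}$. Never exceed the number of players with that sketch, or $K$ players in total. Keep the set of reachable states, where a state consists of the sum of $\psi$ over the chosen players and the number chosen from each group. There are at most $(KH^2+1)^D(K+1)^4=2^{O(L^2)}$ states.

The remaining players must be pure, so they affect only $\Psi_1$. Among them, let $u_-$ be the number for whom $H$ is the only allowed pure value, and $u_+$ the number for whom $H$ is allowed. The state determines both numbers. It extends to the desired profile exactly when

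- every player with no allowed pure value has been chosen, and
- for some integer $u\in[u_-,u_+]$, adding $uH^2$ to the first coordinate of the stored sum brings that sum within $\Delta$ of $y$ in every coordinate.

The search and these tests take time $2^{O(L^2)}\log^{O(1)}n$. Tracing back a successful state gives the number of players with each sketch who use each value. We distribute these numbers greedily among the classes with that sketch, in time $O(rL^2+K)$. ∎

## References

[1] A. Bostan and R. Mori. A simple and fast algorithm for computing the $N$-th term of a linearly recurrent sequence. *SOSA*, 2021.

[2] X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*, 2008.

[3] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.

[4] X. Chen, D. Durfee and A. Orfanou. On the complexity of Nash equilibria in anonymous games. *STOC*, 2015.

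[5] Y. Cheng. Settling the complexity of computing approximate Nash equilibria in anonymous games. arXiv:2612.41106.

[6] Y. Cheng, I. Diakonikolas and A. Stewart. Playing anonymous games using simple strategies. *SODA*, 2017.

[7] G. Christol. Ensembles presque périodiques $k$-reconnaissables. *Theoret. Comput. Sci.*, 1979.

[8] C. Daskalakis. An efficient PTAS for two-strategy anonymous games. *WINE*, 2008. arXiv:0812.2277.

[9] C. Daskalakis, A. De, G. Kamath and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. *STOC*, 2016.

[10] C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.

[11] C. Daskalakis and C. H. Papadimitriou. Computing equilibria in anonymous games. *FOCS*, 2007.

[12] C. Daskalakis and C. H. Papadimitriou. On oblivious PTAS's for Nash equilibrium. *STOC*, 2009.

[13] C. Daskalakis, G. Schoenebeck, G. Valiant and P. Valiant. On the complexity of Nash equilibria of action-graph games. *SODA*, 2009.

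[14] I. Diakonikolas, D. M. Kane and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016.

[15] I. Diakonikolas, D. M. Kane and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. *COLT*, 2016.

[16] I. Diakonikolas, D. M. Kane and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016.

[17] P. W. Goldberg and S. Turchetta. Query complexity of approximate equilibria in anonymous games. *J. Comput. Syst. Sci.*, 2017.

[18] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[19] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[20] H. W. Kuhn. Some combinatorial lemmas in topology. *IBM J. Res. Dev.*, 1960.

[21] Z. Liu. On the limits of anonymity in equilibrium computation. arXiv:2610.16848.

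[22] N. E. Steenrod. Products of cocycles and extensions of mappings. *Ann. of Math.*, 1947.

# APPENDIX

## A Missing Proofs

If $X$ is an indicator with mean $p$, then $|\mathbb E(X-p)^k|\le p(1-p)$ for $k\ge2$. Hence, for complex $w$,
$$\big|\mathbb Ee^{w(X-p)}-1\big|\le p(1-p)\big(e^{|w|}-1-|w|\big).\tag{8}$$

*Proof of Lemma 2.1:* (1) Let $|w|\le1$. The right side of (8) is at most $0.72\,p(1-p)\le0.18$. Since $|\log(1+u)|\le|u|/(1-|u|)$, we get
$$|\log(1-p+pe^w)-pw|\le p(1-p).$$
The derivative of $\log(1-p+pe^w)$ in $p$ is $(e^w-1)/(1-p+pe^w)$. Its denominator has real part at least $e^{-1}\cos1$, so its modulus is at most $e(e-1)/\cos1<9$. Cauchy's estimate gives both claims.

(2) Multiply the bounds
$$|1-p+pe^{\mathrm i\theta}|^2=1-4p(1-p)\sin^2(\theta/2)\le\exp\big(-4p(1-p)\theta^2/\pi^2\big).$$

(3) The distribution of $Z$ is log-concave, hence unimodal. So the difference is at most
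$$\sum_m\big|\Pr[Z=m]-\Pr[Z=m-1]\big|=2\max_m\Pr[Z=m].$$
By Fourier inversion and part 2, this is at most $\min\{2,\sqrt{\pi/2}/\sigma\}\le3/\sqrt{1+\sigma^2}$. ∎

*Proof of Theorem 3.1:* Write $\rho=2^j$, $W=W_j$, $\sigma^2=\mathrm{Var}\,Z$, and
$$M(w)=\mathbb Ee^{w(Z-c)}=\sum_{k\ge0}f_k(\rho w)^k .$$
We have $\sigma^2\le16L\rho^2$. For $s\ge0$ we also have $e^{s/\rho}-1-s/\rho\le e^s/\rho^2$. Therefore (8) gives
$$|M(w)|\le\exp(3s+16Le^s)\qquad\text{for }|w|\le s/\rho.\tag{9}$$
Define
$$\kappa_{j,k}(x)=\frac1{2\pi}\int_{-\pi/\rho}^{\pi/\rho}(\mathrm i\rho\theta)^ke^{-\mathrm i\theta x}\,d\theta .$$
This number is real and has modulus at most $\pi^k$. For $k=O(L)$ and $|x|\le W$, Riemann sums compute it to $O(L)$ bits in time $\mathrm{poly}(1/\epsilon)$. We pass from $\mathbb E\,d(Z)$ to (1) in four steps, each with error at most $\epsilon/24$.

*Discarding distant counts.* By (9) with $s=1$ and Markov's inequality,
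$$\Pr[|Z-c|>W]\le2\exp(3+16eL-56L)\le\epsilon/24.$$
Put $\hat d(\theta)=\sum_{|x|\le W}d(c+x)e^{-\mathrm i\theta x}$, so that $|\hat d|\le2W+1=O(\sqrt L/\epsilon)$. The counts with $|Z-c|\le W$ contribute exactly
$$\frac1{2\pi}\int_{-\pi}^{\pi}M(\mathrm i\theta)\hat d(\theta)\,d\theta$$
to $\mathbb E\,d(Z)$.

*Discarding high frequencies.* We restrict this integral to $|\theta|\le\pi/\rho$. If $j=0$, nothing changes. Otherwise $\sigma^2\ge2L\rho^2-1$, and Lemma 2.1(2) gives $|M(\mathrm i\theta)|\le e^{2-4L}$ on the discarded range. The error is at most $(2W+1)e^{2-4L}\le\epsilon/24$.

*Truncating the series.* By (9) with $s=2\pi$ and Cauchy's estimate, $|f_k|\le2^{C_1L}(2\pi)^{-k}$ for an absolute constant $C_1$. On $|\theta|\le\pi/\rho$, the terms with $k>D$ thus total at most $2^{C_1L-D}$. Choose $D=O(L)$ so that $(2W_J+1)2^{C_1L-D}\le\epsilon/24$. After these terms are dropped, the integral equals $\sum_{k\le D}f_kA_k$.

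*Perturbing the coefficients.* Let $E(w)$ be the Taylor polynomial of degree $D$ of $\log M(w)$, and let $\tilde E(w)=\sum_{k\le D}\beta_kw^k$. The series $e^{E}$ and $M$ agree up to degree $D$. On the circle $|w|=1/(2\rho)$, Lemma 2.1(1) and condition 1 give
$$|E|\le\frac32+\frac{\sigma^2}{2\rho^2}\le\frac32+8L,\qquad\qquad|\tilde E-E|\le\eta .$$
Hence $|e^{\tilde E}-e^E|\le2\eta e^{2+8L}$ on that circle. By Cauchy's estimate, $\tilde f_k:=\rho^{-k}[w^k]e^{\tilde E}$ satisfies $|\tilde f_k-f_k|\le2^{k+1}\eta e^{2+8L}$ for $k\le D$. All of $|f_k|$, $|A_k|$ and $|\tau_k|$ are at most $2^{O(L)}$. So the expression (1), which is $\sum_k\tilde f_k\tau_k$, differs from $\sum_kf_kA_k$ by at most $\eta\,2^{O(L)}$. A suitable $\eta=\epsilon^{O(1)}$ makes this at most $\epsilon/24$. ∎

*Proof of Lemma 5.4:* Let $h_N$ and $\mathsf e_k$ denote the complete homogeneous and the elementary symmetric polynomials, with $h_N=0$ for $N<0$. For an upper triangular matrix $P$ over a commutative ring,
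$$P^N[\ell,\ell']=\sum_{\ell=\ell_0<\dots<\ell_q=\ell'}P[\ell_0,\ell_1]\cdots P[\ell_{q-1},\ell_q]\;h_{N-q}\big(P[\ell_0,\ell_0],\dots,P[\ell_q,\ell_q]\big).$$
Expand entry $(0,\nu)$ of the product by this formula. A term is determined by saying, for each $\ell\in\{1,\dots,\nu\}$, in which factor a chain steps up to $\ell$, if in any. So there are at most $(m+1)^\nu$ terms. For each we must compute an expression
$$[z^x]\ \frac{U(z)}{1+z}\prod_{b=1}^mh_{n_b}(\mathbf w_b).\tag{10}$$
Here $\mathbf w_b$ is a tuple of $q_b+1$ polynomials of degree at most $\Gamma$, with $\sum_bq_b\le\nu$, $n_b\le N_b$ and $\deg U\le\nu\Gamma$.

In characteristic two, $w(z)^2=w^*(z^2)$, where $w^*$ is obtained from $w$ by squaring its coefficients. Moreover,
$$\sum_Nh_N(\mathbf w)t^N=\prod_{w\in\mathbf w}\frac1{1+wt}=\prod_{w\in\mathbf w}\frac{1+wt}{1+w^2t^2}.$$
For a tuple of length $q+1$, it follows that
$$h_N(\mathbf w(z))=\sum_{\substack{0\le k\le q+1\\k\equiv N\ (\mathrm{mod}\ 2)}}\mathsf e_k(\mathbf w(z))\;h_{(N-k)/2}(\mathbf w^*(z^2)).$$
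Substitute this into (10), together with $1/(1+z)=(1+z)/(1+z^2)$. Each resulting term is the polynomial $U\cdot(1+z)\prod_b\mathsf e_{k_b}(\mathbf w_b)$ times a series in $z^2$. In that polynomial, keep the monomials $z^u$ with $u\equiv x\pmod2$ and replace each by $z^{\lfloor u/2\rfloor}$. This rewrites (10) as a sum of expressions of the same form, with $\lfloor x/2\rfloor$, $\mathbf w_b^*$ and $(n_b-k_b)/2$ in place of $x$, $\mathbf w_b$ and $n_b$.

Repeat this step, merging expressions that have the same tuple of indices by adding their numerators. The numerators always have degree at most $1+(m+\nu)\Gamma$. After $s$ steps, the $b$-th index lies in the interval $(2^{-s}n_b-q_b-1,\ 2^{-s}n_b]$. So there are never more than $\prod_b(q_b+1)\le2^\nu$ expressions.

After $\lambda$ steps we have $x=0$, and no index is positive. The answer is the constant term of the numerator whose indices are all zero, or 0 if there is no such numerator. The time bound follows. ∎

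*Proof of Proposition 3.4:* Let $n$ be large and $w=\lceil n^{2/3}\rceil$. Choose $M=\Theta(n^{1/3})$ half-integers in $[0.4n,0.6n]$, spaced $w$ apart. They divide $\{0,\dots,n-1\}$ into $M+1$ intervals. Given one of these half-integers $h$, assign the sign $+1$ to the intervals on its left and $-1$ to those on its right. Say that a game is *consistent with $h$* if, on each interval, $d_i$ is identically equal to the sign for all but at most $n/10$ players.

In a $\frac12$-Nash equilibrium of such a game, $\mu=\sum_ip_i$ is within $w/3$ of $h$. Indeed, suppose that $\mu<h-w/3$. The counts within $w/3$ of $\mu$ lie in at most two intervals, both of sign $+1$. By Chebyshev's inequality, they carry probability $1-o(1)$ under every $S_{-i}$. So at least $0.8n$ players have $g_i>1/2$ and must play 2, which contradicts $\mu<0.6n$. The case $\mu>h+w/3$ is symmetric. Thus no output is correct for two different values of $h$.

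An adversary answers a request for $u^i_1(m)$ or $u^i_2(m)$ by revealing both, as $(1-d_i(m))/2$ and $(1+d_i(m))/2$. For the first $\lfloor n/10\rfloor$ distinct pairs $(i,m)$ requested in an interval, it sets $d_i(m)=0$. At the next new request there, it fixes the sign of the interval so as to retain at least half of the remaining candidates for $h$. It uses that sign for all the other entries of the interval.

Every remaining candidate has a consistent game that agrees with the answers given. A correct algorithm must therefore cause at least $\log_2M$ signs to be fixed, and each of them costs more than $n/10$ requests. ∎

*Proof of Proposition 3.5:* Let $\theta=6\epsilon$. For each multiple $\zeta$ of $\theta/5$ in $[0,2\pi)$, create $\lceil1/\theta^2\rceil$ players with
$$u_2(m)=\frac{1+\sin(\theta m+\zeta)}2,\qquad u_1(m)=1-u_2(m).$$
This uses $O(1/\epsilon^3)$ players. Give the others arbitrary payoffs. Consider an $\epsilon$-Nash equilibrium, and put $\chi=\mathbb Ee^{\mathrm i\theta S}$.

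Suppose that $|\chi|\le1/2$. Since
$$|\chi|\ge\mathbb E\cos\big(\theta(S-\mathbb ES)\big)\ge1-\tfrac12\theta^2\,\mathrm{Var}\,S,$$
we get $\mathrm{Var}\,S\ge1/\theta^2$. So at least $4/\theta^2$ players randomize.

Suppose that $|\chi|>1/2$. Choose $\zeta$ so that the argument of $e^{\mathrm i\zeta}\chi$ lies in $[0.4\theta,0.6\theta]$, and consider a player created for $\zeta$. If $p_i=0$, then
$$g_i=\mathrm{Im}(e^{\mathrm i\zeta}\chi)\ge\tfrac12\sin(0.4\theta)>\epsilon.$$
If $p_i=1$, then similarly $g_i=\mathrm{Im}(e^{\mathrm i(\zeta-\theta)}\chi)<-\epsilon$. Both contradict the equilibrium conditions. So all of these players randomize, and there are at least $1/\theta^2=1/(36\epsilon^2)$ of them. ∎
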